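# Streaming under Any Finite Recurrent Update Rule Reduces to Adaptive Sampling and Linear Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turnstile streaming algorithms can be replaced by linear sketches [Li, Nguyen, Woodruff, STOC 2014; Ai, Hu, Li, Woodruff, CCC 2016]. These reductions need updates that can be cancelled. Cancellation is lost once a bound on the coordinates is enforced rather than promised, as when a counter saturates or deleting an absent edge has no effect.

We give a non-uniform reduction that does not need cancellation. It applies to any randomized $p$-pass, $S$-bit algorithm that computes a relation on $n$ coordinates on all streams of length $O(n^3)$. It increases the error by an arbitrarily small constant.

1. *General Update Rules.* Let the coordinates take values in a fixed finite set and be updated by any fixed family of maps under which every value can reach every other. The algorithm can be simulated by an adaptive decision tree that reads $O(pS\log^{3.5}n)$ coordinates and makes $O(pS)$ linear measurements, each of which can be maintained in the stream.
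2. *Overwrites.* If an update replaces a coordinate by one of $q$ values, then $O(qpS\log^{3.5}n)$ reads suffice, with no measurements. Every randomized query lower bound therefore gives a lower bound on passes times space. The dependence on $pS$ is optimal up to the logarithmic factor. Adaptivity and a polynomial dependence on $q$ are both necessary.
3. *Graph Streams.* If redundant edge insertions and deletions are allowed and have no effect, then any algorithm for an isomorphism-invariant problem can be replaced by a 1-pass algorithm that stores the subgraph induced by $\tilde O(pS)$ random vertices.

**Keywords and phrases** data streams, linear sketches, sampling, query complexity, dynamic graph streams

## 1 Introduction

A dynamic stream describes a vector $x\in\Sigma^n$ through updates $(i,u)$. Each update applies a map $u:\Sigma\to\Sigma$ to the coordinate $x_i$. The permitted maps form the *update rule*. An algorithm makes $p$ passes over the stream with $S$ bits of memory and answers a question about the final vector. In the turnstile model the values are integers and the maps add $\pm1$.

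### 1.1 Reductions to Linear Sketches

Li, Nguyen and Woodruff [17] proved that a 1-pass turnstile algorithm can be replaced by a linear sketch of about the same size. Ai, Hu, Li and Woodruff [2] extended this to several passes and to streams in which $x$ is promised to remain non-negative. For algorithms of very small space, they also allowed a promise that $x$ remains in a box.

Both papers use extremely long streams. Polynomial length was achieved by Hosseini, Lovett and Yaroslavtsev [13] for modular updates, and by Jiang, Liu and Yu [15] for integer updates. Kallaugher and Price [16] showed that the equivalence can fail when the promised box is tight.

### 1.2 Limitations of These Reductions

**Enforced Constraints.** A source can promise never to delete an absent item only if it knows which items are present. Otherwise the constraint has to be built into the update, so that a decrement becomes $x_i\leftarrow\max(x_i-1,0)$ [8, 10]. The same happens with saturating counters, with keys that are reset or forgotten [9, 18, 20], and with key-value stores.

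These updates neither commute nor have inverses. The reductions above insert random updates and later cancel them, so they do not apply. Known algorithms in these models are built around sampling [9], but we know of no theorem saying that they have to be.

**Other Update Rules.** More generally, each key may run its own finite state machine, as in network monitoring [5]. Some parts of such a machine may behave like a counter and other parts like a register. The existing reductions do not say which parts can be sketched.

**Lower Bounds.** The known lower bounds for resets treat individual problems, through reductions from set disjointness and related communication problems [18, 20]. For overwrites, the disjointness reduction extends to show that $pS$ is at least a constant times the block sensitivity. This is polynomially related to query complexity for total Boolean functions, but not for approximation, promise or search problems. The randomized lifting theorems of [7, 12] cover such problems, but they require two-party gadgets of growing size with special structure. Two players who overwrite a bit in turn form a gadget of constant size.

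### 1.3 Our Contributions

**General Update Rules.** Call a rule *recurrent* if every value can be turned into every other by some sequence of updates. An *invariant* of the rule is a function $\varphi$ of the value that each update shifts by a constant. A sum $\sum_i\varphi_i(x_i)$ of invariants can be maintained in a stream, and we call it a *linear measurement*. A chosen coordinate can also be maintained.

Theorem 4.1 says that these two operations, used adaptively, simulate everything else. Fix a finite recurrent rule. Every $p$-pass, $S$-bit algorithm that is correct on all streams of length $O(n^3)$ is simulated, with an arbitrarily small constant increase in error, by a decision tree with
$$O(pS\log^{3.5}n)\ \text{coordinate reads}\qquad\text{and}\qquad O(pS)\ \text{linear measurements}.$$
Conversely, such a tree can be run with one pass per query. So a decision problem can be solved with polylogarithmic space and passes exactly when it has such a tree of polylogarithmic depth.

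For example, take a counter modulo 6 with the updates $a\mapsto a+1$ and $a\mapsto3a$. Its only nonzero invariant is parity. An algorithm can sketch the parities, and it must sample to learn anything more.

**Overwrites.** The main new ingredient is the case in which updates erase the old value. Theorem 3.1 shows that with $q$ values, $O(qpS\log^{3.5}n)$ reads suffice.

**Techniques.** In the overwrite case we finalize the coordinates in random order, while the others receive false writes and fall silent for periods of every length. To retain a final value, an algorithm needs information both about a write and about the silence after it. Either kind of information contributes its square root to a statistical distance. The two contributions multiply, so the sum of these distances over all coordinates is linear in the memory (Lemma 3.2). A coupling turns this sum into a number of reads. We then split a general rule into an overwrite and a group action, and analyze the group action through its representations.

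Several tools come from earlier work. Summing information over coordinates is standard [4], and Braverman and Zamir [6] combine many time scales in their lower bound for frequency moments. Our coupling is the one used for interactive systems by Maurer, Pietrzak and Renner [19]. The splitting of a rule is the classical structure of a minimal ideal in a finite semigroup [21]. Our treatment of the group action extends the argument of [13], using the entropy proof of Chang's lemma [14].

**Scope.** As in [2, 17], the reduction is non-uniform. It bounds the number of queries, and the tree may need more than $p$ rounds of adaptivity. The constants in Theorem 4.1 depend on the rule. We do not treat promises that limit the total amount erased, such as those in [18, 20]. Section 5 shows that recurrence, adaptivity and a dependence on the number of values are all unavoidable.

### 1.4 Applications

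**Enforced Boxes and Non-Negativity.** Suppose counters saturate at the boundary of a box or at zero, and end in one of constantly many values. Then every algorithm that is correct on all streams reduces to reading $\tilde O(pS)$ coordinates, whatever the size of the box (Corollary 3.4). Promised non-negativity leads to linear sketches [2], whereas enforced non-negativity leads to sampling. We also give a version for sets that stay sparse throughout the stream (Corollary 3.5).

**Universal 1-Pass Algorithms.** For overwrite streams with constantly many values and problems invariant under permuting coordinates, one uniform sample of size $\tilde O(pS)$ replaces any $p$-pass algorithm. For isomorphism-invariant graph problems, an induced subgraph on $\tilde O(pS)$ random vertices does so (Corollary 3.6).

**Matching.** On well-formed dynamic streams over $N$ vertices, a near-maximum matching can be found with $\tilde O(N)$ bits and polylogarithmically many passes [1]. When redundant updates are allowed, estimating its size to within $\epsilon N$ already requires $pS=\tilde\Omega(N^{2-\beta})$. Here $\beta>0$ is any constant, and $\epsilon>0$ is small enough in terms of $\beta$ (Section 3.3).

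## 2 Preliminaries

Throughout, $n\ge2$ and $p,S\ge1$.

**Update Rules.** A rule consists of a finite set $\Sigma$, an initial value $0\in\Sigma$, and a set $U$ of maps $\Sigma\to\Sigma$. For a word $w$ over $U$, we write $aw$ for the result of applying its letters to $a$ from left to right. The rule is *recurrent* if for all $a,b\in\Sigma$ some word satisfies $aw=b$. In the *overwrite* rule, $U$ consists of all constant maps, called *writes*.

A stream is a sequence in $[n]\times U$, applied to the all-zero vector. A problem $P$ specifies a set of valid outputs for each final vector. This includes promise, approximation and search problems.

**Streaming Algorithms.** A deterministic $p$-pass, $S$-bit algorithm has at most $2^S$ states and an arbitrary transition function for each pass. Every pass reads the same stream. The last state of a pass determines the first state of the next pass or, after pass $p$, the output.

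A randomized algorithm is a distribution over deterministic ones, so its random bits are free. Algorithms that use a clock or fresh coins fit this definition on our streams after adding $O(\log n)$ to $S$. An algorithm has error $\delta$ on a set of streams if, on each of them, its output is invalid with probability at most $\delta$.

**Invariants.** An invariant is a map $\varphi:\Sigma\to\mathbb R/\mathbb Z$ with $\varphi(0)=0$ such that, for each $u\in U$, the shift $\varphi(au)-\varphi(a)$ does not depend on $a$. Every $u$ has a cycle of length at most $|\Sigma|$, so its shift has order at most $|\Sigma|$. The invariants of a recurrent rule therefore take values in a fixed finite subgroup.

A *linear measurement* is a sum $\sum_i\varphi_i(x_i)$ of invariants. It is maintained in $O(1)$ bits by adding the shift of each update. For counters modulo $m$, these are the usual linear forms modulo $m$.

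**Decision Trees.** Our trees are randomized and adaptive. Each query is either a *read* of one coordinate or a linear measurement. Bounds on the number of queries hold in the worst case.

**Records.** Cut a stream into consecutive pieces. The *record* of a piece in a pass is the pair of states in which a deterministic algorithm enters and leaves it. The streams consistent with an initial part of a run form a product set, since each piece is constrained only by its own records.

**Information.** Entropy, mutual information and divergence use natural logarithms. We use the chain rule and Pinsker's inequality $\|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\|\mu')$. We also use that $\sum_i \mathrm I(R_i;s)\le \mathrm H(s)$ when the $R_i$ are independent.

## 3 Reduction to Sampling in Overwrite Streams

▶ **Theorem 3.1** (Reduction for overwrites). *Let $|\Sigma|=q$ and $0<\epsilon<1$. Suppose that a $p$-pass, $S$-bit algorithm solves $P$ with error $\delta$ on all overwrite streams of length at most $2n^3$. Then a decision tree with no measurements solves $P$ with error $\delta+\epsilon$ using*
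$$O\big(qpS\log^{3.5}n+\log(1/\epsilon)\big)$$
*reads. The implied constant is absolute.*

Fix a distribution $\nu$ on $\Sigma$ whose least probability $\nu_{\min}$ is positive. False writes will be drawn from $\nu$. For Theorem 3.1 it is uniform.

### 3.1 Hiding One Write

Let $L=\lceil\log_2n\rceil$ and $\eta=1/(4L)$. We define random strings $E_\ell(a)$ and $G_\ell$ of length $2^\ell$ over $\Sigma\cup\{\bot\}$, where $\bot$ means that nothing is written. All choices are independent.

Set $E_0(a)=a$. For $\ell\ge1$, the string $E_\ell(a)$ is equally likely to be
$$E_{\ell-1}(a)\circ\bot^{2^{\ell-1}}\qquad\text{or}\qquad G_{\ell-1}\circ E_{\ell-1}(a).$$
Its last symbol other than $\bot$ is always $a$. The string $G_\ell$ chooses one of three *options*:

- *blank*, with probability $\eta$: it is $\bot^{2^\ell}$;
- *end*, with probability $\eta$: it draws $a\sim\nu$ and is $E_\ell(a)$, and we denote this option by $(\mathrm{end},a)$;
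- *split*, with probability $1-2\eta$: it is $G_{\ell-1}\circ G_{\ell-1}$, or $\bot$ if $\ell=0$.

We view these choices as made from the root down, on a binary tree of height $L$. For any node of $G_L$, all its proper ancestors split with probability at least $(1-2\eta)^L\ge1/2$.

For $i\in W\subseteq[n]$, define a random segment $\sigma(W,i,a)$. Coordinate $i$ receives the string $E_L(a)$, and each other coordinate of $W$ receives an independent $G_L$. The segment goes through the $2^L$ positions from left to right. At each position it performs the indicated writes in order of coordinate.

For a family $K=(K_a)_{a\in\Sigma}$ of signed measures, define the seminorm
$$\|K\|_\nu=\mathbb E_{a\sim\nu}\big\|K_a-\mathbb E_{a'\sim\nu}K_{a'}\big\|_1 .$$

▶ **Lemma 3.2.** *Consider a deterministic automaton with at most $\exp(C)$ states, where $C\ge1$, started in a fixed state. Let $K_{i,a}$ be the law of its state after $\sigma(W,i,a)$, and let $K_i=(K_{i,a})_a$. Then*
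$$\sum_{i\in W}\|K_i\|_\nu\le22\,CL^{5/2}.$$

**Proof.** Consider the experiment in which every coordinate of $W$ receives an independent $G_L$. For a node $v$, let $\mathcal G_{i,v}$ be the event that all proper ancestors of $v$ split for coordinate $i$. On this event, let $R_{i,v}$ be the option that $i$ chooses at $v$.

Let $K^v_{i,a}$ be the law of the final state given $\mathcal G_{i,v}$ and $R_{i,v}=(\mathrm{end},a)$. Under this conditioning, coordinate $i$ has an $E$-string ending in $a$ at $v$. It has independent $G$-strings at the siblings of $v$ and of its ancestors. Let $K_i^\ell$ be the average of $K_i^v$ over the nodes of height $\ell$. Then $K_i^L=K_i$.

*Comparing consecutive heights.* Let $v$ be a left child of height $\ell<L$, with sibling $v'$. Define $K_{i,a}^{v,\bot}$ by conditioning also on $R_{i,v'}=\mathrm{blank}$. Expanding $E_{\ell+1}(a)$ once gives
$$K_i^{\ell+1}-K_i^\ell=\tfrac12\,\mathbb E_v\big[K_i^{v,\bot}-K_i^v\big],\tag{1}$$
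where $v$ is a uniform left child of height $\ell$. The terms for right children cancel.

Fix $v$. Let $Z$ consist of all choices made at heights above $\ell$, for all coordinates. It determines the events $\mathcal G_{i,v}$. Given $Z$, the strings at height $\ell$ are independent across nodes and coordinates.

Fix a value of $Z$ and a coordinate $i$ for which $\mathcal G_{i,v}$ holds. Let $X_i$ be the value of $\|K_i^{v,\bot}-K_i^v\|_\nu$ under this extra conditioning. All laws and informations below are conditioned on this value of $Z$.

Let $s$ and $s'$ be the states at the ends of $v$ and $v'$. We use the following notation:

- $\mu$ is the law of $s$, $\mu_a$ is its law given $R_{i,v}=(\mathrm{end},a)$, and $\bar\mu=\mathbb E_{a\sim\nu}\mu_a$;
- $\Phi_s$ is the law of $s'$ given $s$, and $\Phi_s^\bot$ is its law given also $R_{i,v'}=\mathrm{blank}$.

The kernels $\Phi$ and $\Phi^\bot$ do not depend on $R_{i,v}$. The kernel from $s'$ to the final state depends on neither option. Hence
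$$X_i\le\mathbb E_{a\sim\nu}\sum_s|\mu_a(s)-\bar\mu(s)|\,\|\Phi_s^\bot-\Phi_s\|_1=\mathbb E_{s\sim\bar\mu}[\alpha(s)\beta(s)].$$
Here $\beta(s)=\|\Phi_s^\bot-\Phi_s\|_1$, and $\alpha(s)$ is the $\ell_1$ distance between $\nu$ and the law of $a$ given $s$ and the option *end*.

Put $\mathrm I_i=\mathrm I(R_{i,v};s)$ and $\mathrm I_i'=\mathrm I(R_{i,v'};s'\mid s)$. The option *end* has probability $\eta$, so $\bar\mu\le\mu/\eta$. Pinsker's inequality and the chain rule give
$$\mathbb E_{\bar\mu}\alpha^2\le2\,\mathrm I(a;s\mid\mathrm{end})\le2\,\mathrm I_i/\eta .$$
The option $R_{i,v'}$ is independent of $s$ and is blank with probability $\eta$. Therefore
$$\mathbb E_{\bar\mu}\beta^2\le\frac2\eta\,\mathbb E_{s\sim\mu}\mathrm{KL}(\Phi_s^\bot\|\Phi_s)\le2\,\mathrm I_i'/\eta^2 .$$
By Cauchy–Schwarz, $X_i\le2\eta^{-3/2}\sqrt{\mathrm I_i\mathrm I_i'}$.

Now sum over the coordinates for which $\mathcal G_{i,v}$ holds. Their options at $v$ are independent, so $\sum_i\mathrm I_i\le C$. Their options at $v'$ are independent given $s$, so $\sum_i\mathrm I_i'\le C$. Thus $\sum_iX_i\le2\eta^{-3/2}C$ for every $Z$.

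Given $\mathcal G_{i,v}$, the two options are independent of $Z$. Also $\Pr[\mathcal G_{i,v}]\ge1/2$. By convexity, $\|K_i^{v,\bot}-K_i^v\|_\nu\le2\,\mathbb E_Z[\mathbf 1_{\mathcal G_{i,v}}X_i]$. Together with (1), this yields
$$\sum_i\|K_i^{\ell+1}-K_i^\ell\|_\nu\le2\eta^{-3/2}C=16\,CL^{3/2}.\tag{2}$$

*Height zero.* Condition on all choices $Z$ above the leaves. For each pair $(i,v)$ with $v$ a leaf and $\mathcal G_{i,v}$ holding, let $\mathrm I_{i,v}$ be the information between $R_{i,v}$ and the final state. These options are independent, so $\sum_{i,v}\mathrm I_{i,v}\le C$.

As in the bound on $\alpha$, the conditional value of $\|K_i^v\|_\nu$ is at most $\sqrt{2\,\mathrm I_{i,v}/\eta}$. There are at most $n2^L$ pairs. Averaging over $Z$ as before and using Cauchy–Schwarz gives
$$\sum_i\|K_i^0\|_\nu\le2\cdot2^{-L}\sqrt{n2^L\cdot2C/\eta}\le6\sqrt{CL}.$$
Adding (2) for $\ell=0,\dots,L-1$ proves the lemma. ◀

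### 3.2 The Simulation

For $x\in\Sigma^n$, define a random stream $\mathcal D(x)$. Choose a uniform ordering $\tau_1,\dots,\tau_n$ of $[n]$ and put $W_t=\{\tau_t,\dots,\tau_n\}$. Concatenate independent segments $\sigma(W_t,\tau_t,x_{\tau_t})$ for $t=1,\dots,n$. The last write to each coordinate $i$ is $x_i$, and there are at most $2n^3$ writes.

In Section 4 this stream will have a prefix. We therefore let an *environment* supply the state $g_j$ in which pass $j$ enters $\mathcal D(x)$. The environment is any randomized strategy that may know $x$ and the states reached in earlier passes.

▶ **Lemma 3.3.** *Fix a deterministic $p$-pass, $S$-bit algorithm. There is a procedure that receives $g_1,\dots,g_p$ one at a time and answers each $g_j$ with the states of pass $j$ at the ends of the $n$ segments. For every $x$ and every environment:*

1. *the interaction has exactly the same law as when all passes are run on one sample of $\mathcal D(x)$;*
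2. *with probability at least $1-\epsilon$, the procedure reads $O(pS\log^{3.5}n/\nu_{\min}+\log(1/\epsilon))$ coordinates of $x$.*

**Proof.** The procedure first draws $\tau$. Consider segment $t$ in pass $j$, and let $b_1,\dots,b_j$ be its entry states in the passes so far. For $a\in\Sigma$, let $K_a(c_1,\dots,c_j)$ be the probability that one sample of $\sigma(W_t,\tau_t,a)$ takes $b_r$ to $c_r$ in pass $r$, for all $r\le j$. Put
$$m(c_1,\dots,c_j)=\min_aK_a(c_1,\dots,c_j).$$
Both quantities equal 1 on the empty list.

Let $\mathbf c$ be the list of exit states of this segment in the earlier passes. Then $\sum_cK_a(\mathbf c,c)=K_a(\mathbf c)$, and so $\sum_cm(\mathbf c,c)\le m(\mathbf c)$. The procedure generates the next exit state as follows.

- If $x_{\tau_t}$ is unread, it returns each $c$ with probability $m(\mathbf c,c)/m(\mathbf c)$. With the remaining probability it reads $x_{\tau_t}$.
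- If $a=x_{\tau_t}$ has been read, now or earlier, it returns $c$ with probability proportional to $K_a(\mathbf c,c)-m(\mathbf c,c)$.

For fixed entry states, we claim that
$$\Pr[\mathbf c,\ \text{unread}]=m(\mathbf c),\qquad\Pr[\mathbf c,\ \text{read}]=K_a(\mathbf c)-m(\mathbf c).\tag{3}$$
This follows by induction on the length of $\mathbf c$. The first identity is immediate. For the second, the probability of producing $\mathbf c$ and then using the second rule is $K_a(\mathbf c)-\sum_cm(\mathbf c,c)$, which is exactly that rule's normalizing constant.

*Fixed starting states.* Fix $g=(g_1,\dots,g_p)$. Let $\omega$ consist of $\tau$, all exit states, and the times of all reads. Write $\Pr_g$ for its law. A step for segment $t$ in pass $j$ uses only $W_t$, $\tau_t$, $x_{\tau_t}$, the entry states of that segment up to pass $j$, and its own earlier steps. We may therefore generate $\omega$ segment by segment, doing all $p$ passes of a segment together. By (3), the exit states have their true joint law.

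In this order, when we reach segment $t$, all $p$ entry states are fixed and $\tau_t$ is still uniform in $W_t$. Let $\bar K=\mathbb E_{a\sim\nu}K_a$, on $p$-tuples of states. The probability that $x_{\tau_t}$ is ever read is
$$1-\sum_{\mathbf c}m(\mathbf c)\le\sum_a\sum_{\mathbf c}\big(\bar K(\mathbf c)-K_a(\mathbf c)\big)_+\le\frac{\|K\|_\nu}{2\nu_{\min}}.$$
Apply Lemma 3.2, with $C=pS$, to the automaton that runs the $p$ passes side by side. Averaged over $\tau_t$, the probability of a read is at most $11pSL^{5/2}/(\nu_{\min}|W_t|)$, whatever happened in earlier segments. The total number $Q$ of reads thus satisfies
$$\mathbb E_g\,2^Q\le\exp(\Lambda),\qquad\Lambda=11pSL^{5/2}(1+\ln n)/\nu_{\min}.$$

*Adaptive starting states.* Multiply the conditional probabilities of the interaction in chronological order. The probability of $(g,\omega)$ is $\Pr_g[\omega]$ times the conditional probabilities of the environment's $p$ choices.

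The environment's factors depend only on $x$ and the states, and they are the same in a real run. This proves the first claim. They are also at most 1, so
$$\mathbb E\,2^Q\le\sum_g\mathbb E_g\,2^Q\le2^{pS}\exp(\Lambda).$$
By Markov's inequality, $Q\le pS+2\Lambda+\log_2(1/\epsilon)$ with probability at least $1-\epsilon$. ◀

**Proof of Theorem 3.1.** Draw the algorithm's random bits and apply Lemma 3.3 with uniform $\nu$. The environment starts each pass in the state that the algorithm prescribes. Return the algorithm's output, or stop with an arbitrary output if the bound on reads would be exceeded. Without this cutoff, the output is distributed as on $\mathcal D(x)$, whose final vector is $x$. The cutoff adds at most $\epsilon$ to the error. ◀

### 3.3 Applications

In this subsection $\epsilon>0$ is a constant, and the given algorithm has $p$ passes, $S$ bits and error $\delta$.

▶ **Corollary 3.4** (Enforced constraints). *Consider $\pm1$ updates that saturate at the ends of $\{-m,\dots,m\}$. Suppose the final values are promised to lie in a given set of size $q$, and the algorithm solves $P$ on all such streams of length at most $8mn^3$. Then $P$ can be solved with error $\delta+\epsilon$ by $O(qpS\log^{3.5}n)$ reads. The same holds for counters that saturate only at zero, if the $q$ final values lie in $\{0,\dots,m\}$.*

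**Proof.** In the first case, write $a$ by making $2m$ decrements and then $a+m$ increments. In the second, make $m$ decrements and then $a$ increments. Apply Theorem 3.1 to the $q$ final values. The initial value is irrelevant, since $\mathcal D(x)$ writes every coordinate. ◀

▶ **Corollary 3.5** (Sparse sets). *Let $\Sigma=\{0,1\}$ and $1\le k\le n/2$, and suppose the final vector is promised to have at most $k$ ones. Suppose the algorithm solves $P$ on those overwrite streams of length at most $2n^3$ that never have more than $3k$ ones. Then $P$ can be solved with error $\delta+\epsilon+2n^3\exp(-k/3)$ by reading an $O(pS\log^{3.5}n/k)$ fraction of the coordinates.*

**Proof.** Use Lemma 3.3 with $\nu(1)=k/n$. Condition on all choices in $\mathcal D(x)$ except the values of the false writes. At any time, each coordinate $i$ holds $0$, $x_i$, or an independent sample from $\nu$. By the Chernoff bound, there are more than $3k$ ones with probability at most $\exp(-k/3)$. Take a union bound over time. ◀

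A graph stream with *set semantics* is a binary overwrite stream whose coordinates are the pairs of $N$ vertices. Inserting a present edge or deleting an absent one is allowed and changes nothing.

▶ **Corollary 3.6** (Universal 1-pass algorithms). *Under the hypothesis of Theorem 3.1, there is $Q=O(qpS\log^{3.5}n)$ for which the following hold.*

1. *If the set of valid outputs is unchanged by permuting coordinates, then $P$ can be solved with error $\delta+\epsilon$ from $\min(n,Q)$ uniformly sampled coordinates.*
2. *If $P$ is a graph problem whose set of valid outputs depends only on the isomorphism class, then it can be solved with error $\delta+\epsilon$ from the subgraph induced by $\min(N,2Q)$ uniformly sampled vertices.*

*Both samples can be maintained in one pass.*

**Proof.** We use the relabelling argument of Goldreich and Trevisan [11]. Run the tree of Theorem 3.1 on a uniformly relabelled input, revealing the relabelling as needed. Each newly used coordinate or vertex is mapped to a uniform unused one. The sequence of images can be drawn in advance, and the tree uses at most $Q$ coordinates or $2Q$ vertices. ◀

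**Matching Size.** Azarmehr, Behnezhad, Roghani and Rubinstein [3] prove that for every $\beta>0$ there is an $\epsilon>0$ such that estimating the maximum matching size to within $\epsilon N$ requires $\Omega(N^{2-\beta})$ adjacency matrix queries. Apply Theorem 3.1, and take a median of constantly many runs to restore the success probability. Every algorithm with error $1/3$ for this task on streams with set semantics then has $pS=\Omega(N^{2-\beta}/\log^{3.5}N)$.

## 4 Reduction for Arbitrary Recurrent Rules

▶ **Theorem 4.1** (General reduction). *For every finite recurrent rule and every $\epsilon>0$ there is a constant $C$ with the following property. Suppose that a $p$-pass, $S$-bit algorithm solves $P$ with error $\delta$ on all streams of length at most $Cn^3$. Then a decision tree solves $P$ with error $\delta+\epsilon$ using at most $CpS\log^{3.5}n$ reads and $CpS$ linear measurements.*

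Constants in this section depend only on the rule and on $\epsilon$.

### 4.1 Splitting a Rule

Let $M$ be the finite monoid of maps given by words, including the identity $1$. Fix a word for each element. Let $e\in M$ be an idempotent whose image $I=\Sigma e$ has the least size among all elements of $M$. One exists, because every element has an idempotent power. For $w\in M$, let $h(w)$ be the restriction of $we$ to $I$.

▶ **Lemma 4.2.** *The maps $h(w)$ form a transitive group $H$ of permutations of $I$, with $h(1)=\mathrm{id}$. For each $a\in\Sigma$ there is $w_a\in M$ with $(ae)w_a=a$ and $h(w_a)=\mathrm{id}$.*

**Proof.** The image of $ewe$ lies in $I$ and cannot be smaller than $I$, so $h(w)$ is a permutation. Idempotence gives $h(1)=\mathrm{id}$. Since $h(wew')=h(w)h(w')$, these permutations form a group. Recurrence makes it transitive.

Choose $v$ with $(ae)v=a$. Then $h(v)$ fixes $ae$. If $r$ is the order of $h(v)$, then $w_a=(ve)^{r-1}v$ has both properties. ◀

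Implement a write of $a$ by the word $ew_a$. If a coordinate starts at $b\in I$, then after any sequence of writes ending with $a$, it holds $bw_a$. To produce $x$, it therefore suffices to bring the vector to
$$z=xe=(x_1e,\dots,x_ne)\in I^n$$
and then run $\mathcal D(x)$, with uniform $\nu$ and with writes implemented in this way.

**The Prefix.** We reach $z$ by a random prefix. It first applies $e$ to every coordinate, giving the value $o=0e$. It then has $2k$ *blocks*, where $k=O(n)$ is chosen below. The first $k$ blocks and the last $k$ blocks are its two *halves*.

Put $Y=M\times H$. Each block consists of two pieces.

- The left piece is given by $u\in M^n$ and applies $u_i$ to coordinate $i$.
- The right piece is given by $y\in Y^n$. If $y_i=(v,g)$, it applies $vewe$ to coordinate $i$, where $w$ is a fixed word with $h(w)=g$.

On each coordinate, a block acts on $I$ by the permutation
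$$\gamma\big(u,(v,g)\big)=h(uv)\,g .$$
If the pieces are independent and uniform, the resulting vector is uniform on $I^n$. This remains true after fixing any one piece, because another block contributes a uniform element of $H^n$.

The *prefix for $x$* is the uniform prefix conditioned on producing $z$. The conditioning event has probability $|I|^{-n}$, and each individual piece is still uniform under it.

### 4.2 Heavy Representations

Let $H$ act on row vectors in $\mathbb C^I$ by sending the point mass at $a$ to the point mass at $ag$. Fix an orthogonal decomposition of $\mathbb C^I$ into irreducible subspaces $V_\rho$, on which $H$ acts by unitary matrices $\rho(g)$. Call $\rho$ *additive* if it is one-dimensional and
$$\rho(h(uv))=\rho(h(u))\,\rho(h(v))\qquad\text{for all }u,v\in M.$$

A tuple $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$ gives a subspace $V_{\boldsymbol\rho}=\bigotimes_iV_{\rho_i}$ of functions on $I^n$. These subspaces decompose $\mathbb C^{I^n}$ orthogonally, and there are at most $|I|^n$ of them. Let $J(\boldsymbol\rho)$ be the set of $i$ for which $\rho_i$ is not additive. Define a character of $H^n$ by
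$$\chi_{\boldsymbol\rho}(g)=\prod_{i\notin J(\boldsymbol\rho)}\rho_i(g_i).$$

▶ **Lemma 4.3.** *Let $z=xe$, and choose $g\in H^n$ with $z_i=og_i$ for all $i$. Then $\chi_{\boldsymbol\rho}(g)$ is determined by one linear measurement of $x$. Together with the coordinates of $x$ in $J(\boldsymbol\rho)$, it determines the value at $z$ of every function in $V_{\boldsymbol\rho}$.*

**Proof.** For additive $\rho$, the space $V_\rho$ is spanned by a function $f$ with $f(o)=1$ and $f(bg)=f(b)\overline{\rho(g)}$. Let $a\in\Sigma$ and $u\in U$. By Lemma 4.2, $aue=(ae)\,h(w_au)$ and $h(w_a)=\mathrm{id}$. Additivity then gives
$$f(aue)=f(ae)\,\overline{\rho(h(u))}.$$
So $f(ae)=\exp(2\pi\sqrt{-1}\,\varphi(a))$ for an invariant $\varphi$. It follows that $\overline{\chi_{\boldsymbol\rho}(g)}=\prod_{i\notin J(\boldsymbol\rho)}f_i(z_i)$ is determined by $\sum_{i\notin J(\boldsymbol\rho)}\varphi_i(x_i)$. Every function in $V_{\boldsymbol\rho}$ is this product times a function of $z_{J(\boldsymbol\rho)}$. ◀

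The next lemma shows that non-additive representations cannot be tracked across the cut inside a block. Norms of functions in it are taken under the uniform probability measure.

▶ **Lemma 4.4.** *There is a constant $\lambda\in(0,1)$ with the following property. If $\rho_i$ is non-additive for every $i\in J$, then all functions $f:M^J\to\mathbb C$ and $f':Y^J\to\mathbb C$ satisfy*
$$\Big\|\mathbb E_{u,y}\,f(u)f'(y)\bigotimes_{i\in J}\rho_i(\gamma(u_i,y_i))\Big\|_{\mathrm{op}}\le\lambda^{|J|}\|f\|_2\|f'\|_2 .$$

**Proof.** Define $\mathcal T_\rho:L^2(Y;V_\rho)\to L^2(M;V_\rho)$ by
$$(\mathcal T_\rho\xi)(u)=\mathbb E_y\,\xi(y)\rho(\gamma(u,y)).$$
Its norm is at most 1. We show that equality forces $\rho$ to be additive.

Suppose some $\xi\ne0$ attains norm 1. By strict convexity, $\xi(y)\rho(\gamma(u,y))$ is independent of $y$ for each $u$. In particular $\xi_1=\xi(1,\mathrm{id})$ is nonzero. Comparing $y=(1,g)$ with $y=(1,\mathrm{id})$ gives
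$$\xi(1,g)\,X\rho(g)=\xi_1X$$
for all $X\in\rho(H)$. By irreducibility these matrices span all matrices, so the identity holds for every $X$. Taking $X=\xi_1^*r$ shows that every nonzero row vector $r$ is an eigenvector of $\rho(g)$. Hence every $\rho(g)$ is scalar, and $\rho$ is one-dimensional.

Now take $y=(v,\mathrm{id})$. This gives $\xi(v,\mathrm{id})\rho(h(uv))=\xi_1\rho(h(u))$. Dividing by the case $u=1$ proves additivity.

Choose $\lambda\in(0,1)$ bounding $\|\mathcal T_\rho\|$ for all non-additive $\rho$. The tensor product of the $\mathcal T_{\rho_i}$ has norm at most $\lambda^{|J|}$. Apply it to $f'$ times a unit vector, and take the inner product with $\bar f$ times another unit vector. ◀

Consider one half of the prefix. Suppose its $t$-th block is restricted to nonempty sets $A_t\subseteq M^n$ and $B_t\subseteq Y^n$. Put
$$d_t=\ln\frac{|M|^n|Y|^n}{|A_t||B_t|},\qquad T_t(\boldsymbol\rho)=\mathop{\mathbb E}_{u\in A_t,\ y\in B_t}\ \bigotimes_i\rho_i(\gamma(u_i,y_i)).$$
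The *deficiency* of the half is $d=\frac1k\sum_td_t$. A tuple is *$\theta$-heavy* for the half if $\frac1k\sum_t\|T_t(\boldsymbol\rho)\|_{\mathrm{op}}\ge\theta$. Fix constants $\sqrt\lambda<\theta_1<\theta_2<1$.

▶ **Lemma 4.5.** *As $\boldsymbol\rho$ ranges over the $\theta_1$-heavy tuples, the sets $J(\boldsymbol\rho)$ have a union of size $O(d)$, and the characters $\chi_{\boldsymbol\rho}$ generate a group of order $2^{O(d)}$.*

**Proof.** *The coordinates.* List the heavy tuples as $\boldsymbol\rho^1,\boldsymbol\rho^2,\dots$. Let $J_r$ be the part of $J(\boldsymbol\rho^r)$ that lies in no earlier set, and let $J=\bigcup_rJ_r$.

Draw $(u,y)$ uniformly from $A_t\times B_t$. Let $d_{t,r}$ be the expected divergence from uniform of its coordinates in $J_r$, given those in $J_{<r}=\bigcup_{r'<r}J_{r'}$. By the chain rule, $\sum_rd_{t,r}\le d_t$. For nonempty $J_r$ we claim that
$$\|T_t(\boldsymbol\rho^r)\|_{\mathrm{op}}\le\sqrt\lambda+\frac{2d_{t,r}}{|J_r|\ln(1/\lambda)}.\tag{4}$$

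Condition on the coordinates in $J_{<r}$. The variables $u$ and $y$ remain independent, and the tensor factor on $J_{<r}$ is a fixed unitary. Outside $J_{<r}\cup J_r$ every representation is additive, so those factors give a phase depending on $u$ times a phase depending on $y$. Averaging out these phases leaves an expression as in Lemma 4.4 on $J_r$. In it, $|f|\le\psi$ and $|f'|\le\psi'$, where $\psi$ and $\psi'$ are the conditional densities of $u_{J_r}$ and $y_{J_r}$.

Truncate the absolute values of $f$ and $f'$ at $\kappa=\lambda^{-|J_r|/2}$. Each truncated function has squared $L^2$ norm at most $\kappa$. By Lemma 4.4 they contribute at most $\kappa\lambda^{|J_r|}\le\sqrt\lambda$.

The truncation changes the expression by at most $\mathbb E(\psi-\kappa)_++\mathbb E(\psi'-\kappa)_+$ in norm. For $s\ge0$ we have $(s-\kappa)_+\ln\kappa\le s\ln s-s+1$. So this error is at most the sum of the two conditional divergences, divided by $\ln\kappa$. Averaging over the conditioning proves (4).

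Since $\boldsymbol\rho^r$ is heavy, (4) gives $\frac1k\sum_td_{t,r}=\Omega(|J_r|)$. Summing over $r$ gives $|J|=O(d)$.

*The characters.* Restrict the characters $\chi_{\boldsymbol\rho}$ to the coordinates outside $J$. Among the restrictions, choose $\chi_1,\dots,\chi_m$ that generate all of them, with each outside the group generated by its predecessors. For $y_i=(v_i,g_i)$, put
$$X_r=\chi_r\big((h(v_i)g_i)_{i\notin J}\big).$$
If $\boldsymbol\rho$ is a heavy tuple giving $\chi_r$, then conditioning on $u$ and $y_J$ shows that
$$\|T_t(\boldsymbol\rho)\|_{\mathrm{op}}\le\mathbb E\big|\mathbb E[X_r\mid y_J]\big|\le\mathbb E\big|\mathbb E[X_r\mid y_J,X_1,\dots,X_{r-1}]\big|,$$
where $y$ is uniform in $B_t$.

For $y$ uniform in $Y^n$, the last conditional expectation is zero. Indeed, the argument of $\chi_r$ is then a uniform group element independent of $y_J$, and $\chi_r$ is orthogonal to all products of the earlier characters.

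Let $d'_{t,r}$ be the expected divergence between the conditional laws of $X_r$ under these two distributions of $y$. By Pinsker's and Jensen's inequalities, $\|T_t(\boldsymbol\rho)\|_{\mathrm{op}}^2\le2d'_{t,r}$. Hence $\frac1k\sum_td'_{t,r}\ge\theta_1^2/2$. The chain rule gives $\sum_rd'_{t,r}\le d_t$, so $m\le2d/\theta_1^2$.

The restrictions generate a group of order at most $|H|^m$. The original characters therefore generate one of order at most $|H|^{m+|J|}$. ◀

### 4.3 The Simulation

**Proof of Theorem 4.1.** We may assume $p\le n$, since otherwise the tree can read everything. Draw the algorithm's random bits. We simulate its run on the prefix for $x$ followed by an independent $\mathcal D(x)$. This stream has length $O(n^3)$ and final vector $x$. Lemma 3.3 handles $\mathcal D(x)$, with the prefix as part of the environment. It remains to generate the records of the prefix.

We do so in $2p$ steps, one for each half in each pass. At any time, let $A_t$ and $B_t$ be the sets of pieces consistent with the records of block $t$ so far. Let $F$ be the law of the vector produced by the prefix when its pieces are independent and uniform in these sets.

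Consider one step. For a possible list $r$ of new records, let $w(r)$ be its probability under this product distribution. Let $F_r$ be the value of $F$ once $r$ is added. Then $F=\sum_rw(r)F_r$. By the product property of records and Bayes' rule, the true conditional law of $r$ is
$$P_z(r)=w(r)F_r(z)/F(z).$$

*The queries.* The tree goes through all tuples $\boldsymbol\rho$ that are $\theta_2$-heavy for the *other* half. It reads any unread coordinates in $J(\boldsymbol\rho)$. It makes the measurement for $\chi_{\boldsymbol\rho}$, unless that character lies in the group generated by those already measured. These queries are kept separate from the reads of Lemma 3.3.

The tree then picks any $x'$ that gives the same answers to all these queries and has $F(x'e)>0$. It samples $r$ from $P_{z'}$, where $z'=x'e$. In a true run $x$ itself qualifies. If no such $x'$ exists, the tree stops.

*Accuracy.* The function $F_r$ is obtained from the point mass at $(o,\dots,o)$ by applying the $2k$ block operators. On $V_{\boldsymbol\rho}$ these are the matrices $T_t(\boldsymbol\rho)$, each of norm at most 1. Those of the other half do not depend on $r$. If $\boldsymbol\rho$ is not $\theta_2$-heavy for that half, the product of their norms is at most $\theta_2^k$, by the AM–GM inequality.

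By orthogonality, the components of $F_r$ on all these tuples sum to a vector of Euclidean norm at most $\theta_2^k$. The remaining components agree at $z$ and $z'$, by Lemma 4.3. Thus $|F_r(z)-F_r(z')|\le2\theta_2^k$ for every $r$, and the same holds for $F$. It follows that
$$\tfrac12\|P_z-P_{z'}\|_1\le2\theta_2^k/F(z).$$

Let the *reference run* be the run with an unconditioned uniform prefix, still followed by $\mathcal D(x)$. The law of a history in the true run has density $|I|^nF(z)$ with respect to its law in the reference run. Hence $\mathbb E[1/F(z)]\le|I|^n$ at each step of the true run. The tree can therefore be coupled to a simulation that uses a true prefix, with failure probability at most
$$4p|I|^n\theta_2^k.\tag{5}$$
It suffices to count queries along the true run.

*Heavy tuples stay heavy.* Let $\Delta=\theta_2-\theta_1$. In the reference run, fix a history at which $\boldsymbol\rho$ is $\theta_2$-heavy for some half. Given this history, the contents $(u^t,y^t)$ of its blocks are independent and uniform in $A_t\times B_t$.

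Choose unit vectors $\xi_t,\zeta_t$ with $\langle\xi_tT_t(\boldsymbol\rho),\zeta_t\rangle=\|T_t(\boldsymbol\rho)\|_{\mathrm{op}}$, and set
$$X=\frac1k\sum_t\mathrm{Re}\,\Big\langle\xi_t\bigotimes_i\rho_i(\gamma(u_i^t,y_i^t)),\ \zeta_t\Big\rangle .$$
This is an average of independent variables in $[-1,1]$, and its mean is at least $\theta_2$. By Hoeffding's inequality, $\Pr[X\le\theta_2-\Delta/2]\le\exp(-k\Delta^2/8)$.

Suppose $\boldsymbol\rho$ is not $\theta_1$-heavy for this half at the end of the run. Then the mean of $X$ given the final history is below $\theta_1$. Since $X\ge-1$, the event $X\le\theta_2-\Delta/2$ then has conditional probability at least $\Delta/4$. Such final histories therefore have probability at most $(4/\Delta)\exp(-k\Delta^2/8)$.

Take a union bound over steps and tuples, and multiply by $|I|^n$ to pass to the true run. Except with probability
$$(8p/\Delta)\,|I|^{2n}\exp(-k\Delta^2/8),\tag{6}$$
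every tuple that the tree ever considers is $\theta_1$-heavy for one of the halves at the end. Since $p\le n$, we can choose $k=O(n)$ so that (5) and (6) are both at most $\epsilon/4$.

*Counting.* The final set of a piece is determined by its $p$ records, so it is one of at most $2^{2pS}$ sets. It contains the actual piece, which is uniformly distributed. Its density is therefore below $2^{-2pS}\exp(-s)$ with probability at most $\exp(-s)$, for every $s\ge0$. So the final deficiencies of the two halves have expectation $O(pS)$. By Markov's inequality, both are $O(pS)$ except with probability $\epsilon/4$.

Apply Lemma 4.5 to the final sets of each half. The tree reads $O(pS)$ coordinates for the prefix, and all characters it measures lie in a group of order $2^{O(pS)}$. Each measurement at least doubles the group generated so far, so there are $O(pS)$ measurements.

Finally, Lemma 3.3 makes $O(pS\log^{3.5}n)$ reads except with probability $\epsilon/4$. Stop the tree if it would exceed any of these bounds. The four exceptional events have total probability at most $\epsilon$. ◀

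▶ **Corollary 4.6** (Characterization). *Fix a finite recurrent rule and a nonconstant partial Boolean function on $\Sigma^n$. Let $D$ be the least depth of a tree of reads and linear measurements that computes it with error $1/3$. Let $B$ be the least value of $pS$ over algorithms that compute it with error $1/3$ on all streams. Then*
$$\Omega(D/\log^{3.5}n)\le B\le O(D^2).$$

**Proof.** For the lower bound, apply Theorem 4.1 with $\epsilon=1/12$ and take a majority of constantly many runs. For the upper bound, answer one query per pass and remember all the answers. ◀

## 5 Tightness of the Reduction

**The Product $pS$.** On binary overwrite streams, the OR function can be computed with $S\ge2$ bits in $\lceil n/(S-1)\rceil$ passes. Each pass tracks $S-1$ coordinates and keeps one flag. Since OR needs $\Omega(n)$ reads, the dependence on $pS$ is optimal up to the logarithmic factor.

**Recurrence.** Let $\Sigma=\{0,1\}$ with the single update $a\mapsto1$. This rule has no nonzero invariant, yet one bit of memory computes OR. So Theorem 4.1 fails without recurrence.

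**Adaptivity.** The tree must be adaptive even when $p=1$. The following example is a simplified form of the construction of Kallaugher and Price [16], and uses their encoding.

▶ **Proposition 5.1.** *For infinitely many $n$, some partial Boolean function has a 1-pass $O(\log n)$-bit algorithm on binary overwrite streams, but needs $\Omega(\sqrt{n/\log n})$ non-adaptive reads.*

**Proof.** The input has $2^b$ cells of $b+1$ bits each. We are promised a perfect matching $r\mapsto r'$ on the cells and bits $y_r$ such that $y_r\oplus y_{r'}$ is the same for all $r$. Cell $r$ stores the string $(r',0)$, with every bit flipped if $y_r=1$. The task is to find the common value.

Regard the stream as starting with a write of 0 to every coordinate. The algorithm tracks one uniform cell $r$. Whenever the cell currently named by $r$ is written, it saves the position and value of that write. Whenever $r$ is written, it discards the saved write.

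With probability $1/2$, the last write to $r'$ follows the last write to $r$. The algorithm then holds one final bit of cell $r'$, and comparing it with $(r,0)$ reveals $y_{r'}$. Otherwise nothing is saved. Two independent copies give error at most $1/4$.

For the lower bound, choose the matching and the bits uniformly subject to the promise. A fixed set of $Q$ reads meets both cells of some pair with probability $O(Q^2/2^b)$. Otherwise the values read are independent of the answer. ◀

**The Number of Values.** The factor $q$ in Theorem 3.1 cannot be replaced by $q^{o(1)}$.

▶ **Proposition 5.2.** *For large primes $q$ and $n=q$, some search problem has a 1-pass $O(\log q)$-bit algorithm on overwrite streams over $\mathbb F_q$, but needs $\Omega(q^{1/3})$ adaptive reads.*

**Proof.** View $x$ as the set of points $(i,x_i)\in\mathbb F_q^2$. We are promised that at least a $1/20$ fraction of the non-vertical lines contain three or more of these points. The task is to output three collinear points.

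Again regard the stream as first writing 0 everywhere. The algorithm picks a uniform non-vertical line and keeps up to 40 current points on it. On a write to $i$, it discards any stored point for $i$. It stores the new point if that point lies on the line and there is room.

A final point lies on the line with probability $1/q$. Given this, the expected number of other points on the line at the time of its last write is below 1. So it finds no room with conditional probability at most $1/40$. Summing over the $q$ points, some final point on the line is lost with probability at most $1/40$. The algorithm thus succeeds with probability at least $1/40$, and 50 copies give error below $1/3$.

Now let $x$ be uniform. The expected fraction of lines with three or more points tends to $1-\frac52\exp(-1)>0.08$. Changing one coordinate changes this fraction by at most $1/q$, so its variance is $O(1/q)$ by the Efron–Stein inequality. The promise therefore holds with probability $1-o(1)$.

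We may assume that a tree reads the three points it outputs. If it makes $Q$ reads, each new read completes a collinear triple with probability at most $Q^2/q$. Constant success probability requires $Q=\Omega(q^{1/3})$. ◀

## References

1. K. J. Ahn and S. Guha. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. In *SPAA*, 2015.
2. Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. In *CCC*, 2016.
3. A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. In *FOCS*, 2025.
4. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.
5. F. Bonomi, M. Mitzenmacher, R. Panigrahy, S. Singh, and G. Varghese. Beyond Bloom filters: From approximate membership checks to approximate state machines. In *SIGCOMM*, 2006.
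6. M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *STOC*, 2025.
7. A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. *SIAM J. Comput.*, 50(1), 2021.
8. E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: Sampling from streams of signed updates. In *SIGMETRICS*, 2012.
9. E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.
10. R. Gemulla, W. Lehner, and P. J. Haas. Maintaining Bernoulli samples over evolving multisets. In *PODS*, 2007.
11. O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 23(1), 2003.
12. M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.
13. K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.
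14. R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1), 2014.
15. C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.
16. J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.
17. Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.
18. H. Lin, H.-A. Nguyen, W. Swartworth, and D. P. Woodruff. Unbiased insights: Optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067, 2025.
19. U. Maurer, K. Pietrzak, and R. Renner. Indistinguishability amplification. In *CRYPTO*, 2007.
20. A. Pavan, S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. On the feasibility of forgetting in data streams. In *PODS*, 2024.
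21. D. Rees. On semi-groups. *Proc. Cambridge Philos. Soc.*, 36, 1940.
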